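# A Short Proof for Directed Weighted-Degree Constrained Networks

Claude

*Autonomous unpublished manuscript*

Key-words: Directed network design; Intersecting supermodular functions; Weighted outdegree bounds; Iterative rounding.

## Abstract

We are given a directed graph with non-negative edge costs and weights, an integer-valued intersecting supermodular function $f$, and bounds $b(v)$ on weighted outdegrees. The task is to select a cheap subgraph in which every node set $S$ is entered by at least $f(S)$ edges. Nutov showed how to round the natural LP-relaxation, after discarding each edge heavier than the bound of its tail, losing a factor of $2$ in the cost and $7$ in the degree bounds. He also gave better degree guarantees for $0,1$-valued $f$, for unit weights, and for cost factor $3$.

We derive all these guarantees from one short induction, which bounds the rank of the tight cut constraints without constructing a laminar family. In the same setting the argument gives cost factor $2$ with weighted outdegrees at most $4b(v)$. For unit weights and integer bounds it recovers the outdegree guarantee $2b(v)+1$ of Fukunaga, Nutov, and Ravi.

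## 1 Introduction

### 1.1 Problem definition

Graphs are directed and loopless, and may have parallel edges. For an edge set or a graph $F$ and a node set $S$, we write $\delta_F(S)$ for the edges of $F$ that leave $S$ and $\delta^{in}_F(S)$ for those that enter $S$. For a vector $x$ indexed by edges, $x(F)=\sum_{e\in F}x_e$.

**Definition 1.1** *A function $f:2^V\to\mathbb{Z}$ is* intersecting supermodular *if*
$$f(R)+f(S)\le f(R\cap S)+f(R\cup S)\qquad\text{whenever } R\cap S\ne\emptyset .$$
*A graph $H$ on $V$ is* $f$-connected *if $|\delta^{in}_H(S)|\ge f(S)$ for every $S\subseteq V$.*

The following problem is the subject of [9].

> **Directed Weighted Degree Constrained Network (DWDCN)**
>
> *Instance:* A graph $G=(V,E)$, costs $c\in\mathbb{Q}_{\ge0}^E$, weights $w\in\mathbb{Q}_{\ge0}^E$, a set $B\subseteq V$ with bounds $b\in\mathbb{Q}_{\ge0}^B$, and a function $f:2^V\to\mathbb{Z}$ given by a polynomial time evaluation oracle.
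>
> *Objective:* Minimize $c(H)$ over the $f$-connected subgraphs $H$ of $G$ with $w(\delta_H(v))\le b(v)$ for all $v\in B$.

No edge enters $\emptyset$ or $V$, so we take $f(\emptyset)=f(V)=0$ throughout. We permit negative values of $f$, since they occur in residual instances.

### 1.2 Our results

Let $\tau^*$ be the minimum of $c\cdot x$ over the polytope $P(f,b)$ given by

$$\boxed{\begin{array}{rcll} x(\delta_E^{in}(S)) & \geq & f(S) & \text{for all } S\subseteq V \\ \displaystyle\sum_{e \in \delta_E(v)} w_e x_e & \leq & b(v) & \text{for all } v \in B \\ 0 \ \leq\ x_e & \leq & 1 & \text{for all } e \in E \end{array}}$$

If $P(f,b)$ is empty then the instance is infeasible, so we assume that it is non-empty. Call an edge $e\in\delta_E(v)$ *heavy* if $v\in B$ and $w_e>b(v)$. No feasible subgraph contains a heavy edge, and the algorithm of [9] starts by deleting these edges. The main theorem of that paper is as follows.

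**Theorem 1.1 (Nutov [9, Theorem 1.1])** *Let $f$ be intersecting supermodular, and suppose that the heavy edges have been deleted. For each row of Table 1, an $f$-connected subgraph with the stated guarantees can be found in polynomial time.*

| function $f$ | weights | cost at most | weighted outdegree of $v\in B$ at most |
|---|---|---|---|
| any | any | $2\tau^*$ | $7b(v)$ |
| any | any | $3\tau^*$ | $6b(v)$ |
| $0,1$-valued | any | $2\tau^*$ | $5b(v)$ |
| any | unit | $2\tau^*$ | $2b(v)+4$ |
| $0,1$-valued | unit | $2\tau^*$ | $2b(v)+2$ |

Table 1: The guarantees of Theorem 1.1.

We prove one statement that covers all five rows. Let $w_{\max}(v)$ be the largest weight of an edge of $G$ leaving $v$, or $0$ if there is no such edge.

**Theorem 1.2** *Given a* DWDCN *instance with intersecting supermodular $f$ and $P(f,b)\neq\emptyset$, one can find in polynomial time an $f$-connected subgraph $H$ with $c(H)\le 2\tau^*$ and*
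$$w(\delta_H(v))\le 2b(v)+2w_{\max}(v)\qquad\text{for all } v\in B .$$
*For unit weights, moreover, $|\delta_H(v)|<2b(v)+2$ for all $v\in B$.*

Without heavy edges we have $w_{\max}(v)\le b(v)$. The weighted outdegrees are then at most $4b(v)$, which gives the first three rows of Table 1. The unit weight bound gives the last two rows, and for integer $b(v)$ it reads $|\delta_H(v)|\le 2b(v)+1$. Thus Theorem 1.2 implies Theorem 1.1.

**Remark:** In Theorem 1.1, the value $\tau^*$ has to be taken after the heavy edges are deleted. To see this, let $f(\{z\})=1$ and $f=0$ elsewhere, and take edges $u_0z,\dots,u_8z$ with $b(u_i)=1$ for all $i$. Give $u_0z$ cost $1$ and weight $1$, and give the other eight edges cost $0$ and weight $8$. Before the deletion the LP value is $0$, but every $f$-connected subgraph of cost $0$ exceeds some bound by a factor of $8$.

### 1.3 Previous and related work

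Iterative rounding is due to Jain [5]. Lau, Naor, Salavatipour, and Singh [6] and Singh and Lau [11] adapted it to degree bounds by allowing an iteration to drop a degree constraint. Fukunaga and Nagamochi [2] treated weighted degrees in undirected graphs.

For directed graphs with unit weights and intersecting supermodular $f$, constant factors were first obtained in [6]. Bansal, Khandekar, and Nagarajan [1] gave a trade-off that includes cost factor $2$ with outdegrees $2b(v)+4$. A slight improvement for $k$-edge-outconnected subgraphs appears in [10].

The closest work to ours, apart from [9], is that of Fukunaga, Nutov, and Ravi [3]. They consider unit weights and the more general class of biset functions. For set-functions, their Theorem 2.1 gives cost factor $2$ with outdegrees $2b(v)+1$, so our unit weight guarantee is not new. Their Theorem 3.1 is the unit weight counterpart of Theorem 2.2 below.

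The proofs in [9] and [3] have two stages. They first represent a basic solution by a linearly independent laminar family, and then count tokens on the forest of this family. In [9] there are three distribution schemes, each verified by cases on the number of children. In [3] there are two counting strategies, chosen by comparing the number of leaves with the number of tight degree constraints. Here a single induction, Lemma 4.3, replaces both stages. It is stated for all node sets, tight or not, and this lets us split a set into a maximal tight subset and the rest. No laminar family or independent subsystem is chosen, and no tokens are redistributed.

The remaining ingredients are borrowed:

- Our rule for dropping a constraint is a weighted form of the rules of Louis and Vishnoi [7] and of [3].
- Splitting the token of an edge according to $x_e$, and arguing that a sum of such fractions is a positive integer, comes from [1] and from Nagarajan, Ravi, and Singh [8], where the share $1-2x_e$ appears; see also [3].
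- Lemma 4.1 is the usual uncrossing identity for two sets, cf. [5].

We prove each of these in the form needed. The only results quoted are standard facts on linear programming and submodular minimization.

## 2 Proof of Theorem 1.2

Let $\chi(S)\in\{0,1\}^E$ be the incidence vector of $\delta^{in}_E(S)$. An edge that enters $R\cap S$ or $R\cup S$ enters $R$ or $S$. An edge that enters both $R\cap S$ and $R\cup S$ enters both $R$ and $S$. Hence, coordinatewise,
$$\chi(R)+\chi(S)\ \ge\ \chi(R\cap S)+\chi(R\cup S). \tag{1}$$

The algorithm maintains a set $J$ of selected edges, while $E$ and $B$ shrink. Define
$$f_J(S)=f(S)-|\delta^{in}_J(S)|,\qquad b_J(v)=b(v)-w(\delta_J(v))/2 .$$
By (1), applied to the edges of $J$, the function $f_J$ is again intersecting supermodular. It is integer-valued and vanishes on $\emptyset$ and $V$. The *residual polytope* $P(f_J,b_J)$ is always taken with respect to the current $E$ and $B$.

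A *basic solution* is a vertex of the polytope, that is, a feasible point at which the constraints holding with equality have rank $|E|$. We use two results from [4]. A submodular function given by an evaluation oracle can be minimized in polynomial time. Also, given a separation oracle for a polytope whose inequalities have polynomial encoding length, one can find an optimal vertex, or detect emptiness, in polynomial time.

For $x\ge0$, the function $S\mapsto x(\delta_E^{in}(S))-f_J(S)$ is submodular on the sets containing any fixed node. So $|V|$ minimizations separate the cut constraints, and a basic optimal solution over $P(f_J,b_J)$ is computable in polynomial time.

**Definition 2.1** *The* slack *of a node $v$ with respect to $x$ is*
$$\sigma(v)=\sum_{e\in\delta_E(v)}(1-2x_e).$$
*The polytope $P(f,b)$ is* sparse *if for each of its basic solutions $x$ there is an edge with $x_e=0$, an edge with $x_e\ge1/2$, or a node $v\in B$ with $\sigma(v)<2$.*

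Theorem 1.2 follows from the next two statements, with the second applied to $f_J$ and $b_J$.

**Theorem 2.1** *If $P(f,b)\ne\emptyset$ and every residual polytope with $E\ne\emptyset$ is sparse, then a subgraph as in Theorem 1.2 can be found by computing at most $|E|+|B|$ basic optimal solutions over residual polytopes.*

**Theorem 2.2** *If $f$ is intersecting supermodular and $E\neq\emptyset$, then $P(f,b)$ is sparse, for any weights and bounds.*

## 3 The Algorithm (Proof of Theorem 2.1)

> **Rounding algorithm**
>
> *Initialization:* $J\leftarrow\emptyset$.
>
> *While* $E\ne\emptyset$, compute a basic solution $x$ minimizing $c\cdot x$ over $P(f_J,b_J)$, and perform the first step that applies:
>
> 1. If some $e\in E$ has $x_e=0$, delete $e$ from $E$.
> 2. If some $e\in E$ has $x_e\ge1/2$, move $e$ from $E$ to $J$.
> 3. If some $v\in B$ has $\sigma(v)<2$, delete $v$ from $B$.
>
> *Return* $H=(V,J)$.

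**Feasibility.** After each iteration, the restriction of $x$ to the remaining edges lies in the new residual polytope. This is clear for Steps 1 and 3. In Step 2, a cut constraint involving $e$ loses $x_e\le1$ on the left and $1$ on the right. A degree constraint involving $e$ loses $w_ex_e\ge w_e/2$ on the left and $w_e/2$ on the right.

So the polytope stays non-empty, and by sparseness every iteration decreases $|E|+|B|$. When $E=\emptyset$, the constraints say that $f_J\le0$ and that $b_J\ge0$ on $B$. Thus $H$ is $f$-connected, and $w(\delta_H(v))\le2b(v)$ for every node $v$ still in $B$.

**Cost.** Let $\tau$ be the current LP optimum. Steps 1 and 3 do not increase $\tau$. Step 2 increases $c(J)$ by $c_e$ and decreases $\tau$ by at least $c_ex_e\ge c_e/2$. Hence $c(J)+2\tau$ never increases, and $c(H)\le2\tau^*$.

**Degrees.** Suppose that $v$ is deleted in Step 3, and take $J$, $E$ and $x$ at that moment. Every edge of $H$ lies in $J\cup E$. Also $1-2x_e>0$ for all $e\in E$, because Step 2 did not apply. Therefore
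$$w(\delta_H(v))\ \le\ \Big(w(\delta_J(v))+2\sum_{e\in\delta_E(v)}w_ex_e\Big)+\sum_{e\in\delta_E(v)}w_e(1-2x_e)\ \le\ 2b(v)+\sigma(v)\,w_{\max}(v),$$
where the term in parentheses is at most $2b(v)$ by the residual degree constraint of $v$. Since $\sigma(v)<2$, both degree bounds of Theorem 1.2 follow. $\square$

## 4 Sparseness of $P(f,b)$ (Proof of Theorem 2.2)

Suppose that the theorem fails. Then some basic solution $x$ satisfies:

**The Negation Assumption:**
- $0<x_e<1/2$ for all $e\in E$;
- $\sigma(v)\ge2$ for all $v\in B$.

Call a set $S\subseteq V$ *tight* if $x\cdot\chi(S)=f(S)$.

**Lemma 4.1** *If $R$ and $S$ are tight and $R\cap S\ne\emptyset$, then $R\cap S$ and $R\cup S$ are tight, and $\chi(R)+\chi(S)=\chi(R\cap S)+\chi(R\cup S)$.*

**Proof:** By (1), the feasibility of $x$, and supermodularity,
$$f(R)+f(S)\ \ge\ x\cdot\chi(R\cap S)+x\cdot\chi(R\cup S)\ \ge\ f(R\cap S)+f(R\cup S)\ \ge\ f(R)+f(S).$$
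So equality holds throughout, and both sets are tight. As every $x_e$ is positive, (1) also holds with equality. $\square$

**Token assignment:** Each edge $e$ has one token. It places $2x_e$ of it on its head and $1-2x_e$ on its tail. Then each node of $B$ discards one token out of what it received as a tail.

Let $t(X)$ be the total amount left on the nodes of $X\subseteq V$, so that
$$t(V)=|E|-|B|. \tag{2}$$
A node $v\in B$ receives $\sigma(v)\ge2$ as a tail, and so retains at least one token. Every node retains all that it received as a head. In particular, $t$ is non-negative.

**Lemma 4.2** *Let $S$ be tight.*

*(i) If $\chi(S)\ne0$, then $t(S)\ge2$.*

*(ii) If $R\subseteq S$ is tight and $\chi(R)\ne\chi(S)$, then $t(S\setminus R)\ge1$.*

**Proof:** (i) The edges entering $S$ place $2x\cdot\chi(S)=2f(S)$ on their heads. This amount is positive, and $f(S)$ is an integer.

(ii) If $S\setminus R$ contains a node of $B$, we are done. Otherwise nothing was discarded in $S\setminus R$. The edges of $A=\delta_E^{in}(S)\setminus\delta_E^{in}(R)$ have their heads in $S\setminus R$, and the edges of $D=\delta_E^{in}(R)\setminus\delta_E^{in}(S)$ have their tails there. Hence
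$$t(S\setminus R)\ \ge\ \sum_{e\in A}2x_e+\sum_{e\in D}(1-2x_e)\ =\ |D|+2f(S)-2f(R).$$
The middle expression is positive because $A\cup D\ne\emptyset$, and the last one is an integer. $\square$

For an arbitrary set $X\subseteq V$, let
$$r(X)=\dim\operatorname{span}\{\chi(S): S\subseteq X,\ S\text{ is tight}\}.$$

**Lemma 4.3** *If $r(X)\ge1$, then $t(X)\ge r(X)+1$.*

**Proof:** We use induction on $|X|$. Suppose first that no tight $R\subsetneq X$ has $r(R)\ge1$. Then $X$ itself is tight with $\chi(X)\ne0$, we have $r(X)=1$, and Lemma 4.2(i) applies.

Otherwise, choose an inclusion maximal set $R$ among the tight sets $R\subsetneq X$ with $r(R)\ge1$. Since $R\ne\emptyset$, both $R$ and $X\setminus R$ are smaller than $X$. Put $\varepsilon=1$ if $X$ is tight and $\chi(X)\ne\chi(R)$, and $\varepsilon=0$ otherwise.

Consider a tight set $S\subseteq X$ that meets both $R$ and $X\setminus R$. By Lemma 4.1 the set $R\cup S$ is tight. It properly contains $R$ and has $r(R\cup S)\ge r(R)\ge1$, so it equals $X$ by the choice of $R$. Thus $X$ is tight, and Lemma 4.1 gives
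$$\chi(S)=\chi(R\cap S)+\big(\chi(X)-\chi(R)\big),$$
where $R\cap S$ is a tight subset of $R$. Every other tight subset of $X$ lies in $R$ or in $X\setminus R$. Consequently,
$$r(X)\le r(R)+r(X\setminus R)+\varepsilon .$$

By induction, $t(R)\ge r(R)+1$. We also have $t(X\setminus R)\ge r(X\setminus R)+\varepsilon$. Indeed, this holds by induction if $r(X\setminus R)\ge1$, and by Lemma 4.2(ii) and $t\ge0$ if $r(X\setminus R)=0$. Adding the two bounds gives $t(X)\ge r(X)+1$. $\square$

Finally, $x$ is basic and no coordinate of $x$ is $0$ or $1$, so the tight cut and degree constraints have rank $|E|$. There are only $|B|$ degree constraints, and hence by (2)
$$r(V)\ \ge\ |E|-|B|\ =\ t(V)\ \ge\ 2x(E)\ >\ 0 .$$
Lemma 4.3 now yields $t(V)\ge r(V)+1$, a contradiction. This proves Theorem 2.2, and with it Theorems 1.2 and 1.1.
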